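\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\h}{\mathbb{H}}
\newcommand{\com}{\mathbb{C}}
\newcommand{\ff}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oh}{\overline{H}}
\newcommand{\lh}{\underline{H}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\ket}[1]{\vert#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{Quantum complexity and trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the G\'acs complexities of different blocks of a quantum spin
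chain can be measured together. One sequential measurement reproduces, in every
state and for every $n$, the statistics of the complexity of the first $n$ spins
with resolution $O(\sqrt n)$. This order is optimal among causal measurements at
a small constant error probability, and among all measurements at error
probability $1/n$. By contrast, at a small constant error probability, a joint
measurement of the complexities of just two half-overlapping blocks of length
$2n$ cannot resolve both better than to order $\sqrt{n\log n}$.
\end{abstract}

\section{Introduction}

The Kolmogorov complexities of the initial segments of a symbolic orbit form a
sequence of numbers, which we shall call its \emph{complexity trajectory}. An
invariant measure turns this sequence into a stochastic process. Brudno's
theorem~\cite{Brudno} says that, in the ergodic case, almost every sample path
has asymptotic slope equal to the entropy rate.

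In the approach of G\'acs~\cite{Gacs}, the complexity of $n$ quantum spins is an
observable, $\kappa_n=-\log\mu_n$, where $\mu_n$ is a universal semi-density
matrix. Benatti, Khabbazi Oskouei and Shafiei Deh Abad~\cite{FSA,BOD} related it
to the entropy rate of a spin chain. In the classical part of~\cite{BOD} they
speak of almost every trajectory. In the quantum part they speak instead of the
minimal projectors under a typical projector, chosen separately for each length,
as was done for another quantum complexity in~\cite{BKMSS}. The chained typical
subspaces of~\cite{BKSS} do link different lengths, for a given ergodic state,
but they too are designed to avoid the notion of trajectory.

This leaves open whether complexity trajectories exist in the quantum case at
all. Each $\kappa_n$ has a probability distribution in each state. A trajectory
would require values for $\kappa_1,\kappa_2,\dots$ from a single copy of the
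chain, and there is no reason why these observables should be compatible.

We show that trajectories exist and find their resolution. On one hand, we
construct a sequence of two-outcome measurements, independent of the state,
whose record reproduces the distribution of every $\kappa_n$ within
$O(\sqrt n)$ (Theorem~\ref{thm:exist}). The state need not be ergodic,
shift-invariant, faithful or computable; the measurement itself is necessarily
not computable. On the other hand, resolution $o(\sqrt n)$ is impossible with
error probability $1/50$ if each value must be announced before later spins are
touched, and with error probability $1/n$ in any case (Theorem~\ref{thm:opt}).
One of these two hypotheses is needed (Proposition~\ref{prop:off}). Finally, we
prove an uncertainty relation for a block of $2n$ spins and its translate by $n$
sites (Theorem~\ref{thm:overlap}). At error probability $1/50$ it forces a
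common resolution of order at least $\sqrt{n\log n}$. Two overlapping blocks are
thus less compatible than all the initial segments taken together.

The closest earlier constructions are those of Hayashi and Matsumoto~\cite{HM}
and of Jozsa and Presnell~\cite{JP}, who use smeared measurements to find the
compression rate of an unknown memoryless source. Ogata~\cite{Ogata}
approximates finitely many spatial averages by commuting matrices, but the
$\kappa_n$ are not such averages. The relations between complexities of
subsystems in~\cite{Gacs,Epstein} do not provide joint distributions. For
overlapping regions, non-commutativity of the marginals of a given state
underlies the modular commutator~\cite{KSKA} and the failure of simultaneous
typicality~\cite{Collins}. We know of no earlier bounds on the joint
measurability of complexity operators.

\section{Quantum Spin Chains, G\'acs Complexity and Joint Measurements}

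This section fixes the notation and collects the known facts that we use.

\subsection{G\'acs Complexity}

We consider a spin $1/2$ chain with sites $1,2,\dots$ and local Hilbert spaces
$\h_n=(\com^2)^{\otimes n}$. An operator on $\h_m$ is identified with its tensor
product with the identity on later sites, and $\Tr_{>m}$ is the partial trace
over those sites. The operator, trace and Hilbert--Schmidt norms are
$\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Logarithms are in base $2$.

\begin{defn}
A matrix is \emph{elementary} if its entries are algebraic numbers. A sequence
of positive matrices $\sigma_n$ on $\h_n$ with $\Tr\sigma_n\le1$ is
\emph{semi-computable} if each $\sigma_n$ is the limit of a non-decreasing
sequence of positive elementary matrices, computable uniformly in $n$.
\end{defn}

By~\cite[Theorem 2]{Gacs} there is a \emph{universal} semi-computable sequence
$\mu_n$: for every other one there is a constant $C$ with $\sigma_n\le C\mu_n$
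for all $n$. We fix any such sequence; the infinite dimensional extension
of~\cite{FSA} will not be needed. The \emph{complexity operator} and the two
G\'acs complexities of a density matrix $\rho$ on $\h_n$ are
$$
\kappa_n=-\log\mu_n\ ,\qquad \oh(\rho)=\Tr(\rho\,\kappa_n)\ ,\qquad
\lh(\rho)=-\log\Tr(\rho\,\mu_n)\ .
$$
Below, $C$ denotes constants that may depend on the universal sequence and may
change from line to line. Since $2^{-n}\one\le C\mu_n$, we have
$0\le\kappa_n\le n+C$. We write $\pp_\rho$ and $\ee_\rho$ for probabilities and
expectations in the state $\rho$.

The following estimates, variants of~\cite[Theorems 6 and 7]{Gacs}, show that a
computable normalized projector of rank $2^R$ has complexity close to $R$.

\begin{lem}\label{lem:cal}
Let $\rho$ be a density matrix on $\h_n$ and let $x$ be real.
\begin{enumerate}
\item $\pp_\rho(\kappa_n\le x)\le 2^x\|\rho\|$.
\item If $\rho$ is supported by an elementary projector $P$ that a fixed
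algorithm computes from $n$ and an integer $u\ge1$, then
$\pp_\rho(\kappa_n>x)\le Cu^2\,2^{-x}\Tr P$, with $C$ depending on the
algorithm.
\end{enumerate}
\end{lem}

\begin{proof}
At most $2^x$ eigenvalues of $\mu_n$ are $\ge2^{-x}$, which gives 1. For 2, the
sum over $u$ of the matrices $P/(2u^2\Tr P)$ is semi-computable, so
$P\le Cu^2(\Tr P)\mu_n$. If $Q$ is the spectral projector for $\kappa_n>x$, then
$\Tr(\rho Q)\le\|PQP\|=\|QPQ\|\le Cu^22^{-x}\Tr P$.
\end{proof}

\subsection{Joint Measurements}

A measurement is a positive operator valued measure (POVM). As is customary for
measurement uncertainty relations~\cite{BLW}, we compare each of its outcomes
with an ideal observable in the worst case over states.

\begin{defn}\label{def:read}
A real outcome $k$ of a measurement \emph{reads} the observable $\kappa$ with
\emph{resolution} $\Delta\ge0$ and \emph{error} $\epsilon$ if, for all states
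$\rho$ of the measured system and all real $x$,
\begin{equation}\label{eq:read}
\pp_\rho(\kappa\le x-\Delta)-\epsilon\ \le\ \pp_\rho(k\le x)\ \le\
\pp_\rho(\kappa\le x+\Delta)+\epsilon\ .
\end{equation}
A measurement with outcomes $k_1,k_2,\dots$ is \emph{causal} if, for every $m$,
the POVM of $(k_1,\dots,k_m)$ acts on $\h_m$ only.
\end{defn}

A causal apparatus may keep all earlier spins and any amount of quantum memory.
It only has to announce $k_m$ before it receives spin $m+1$.

We shall use Naimark's theorem, by which a POVM with finitely many outcomes has
the form $V^\dag\hat P(\cdot)V$ with $V$ an isometry and $\hat P$ projection
valued, and the following facts.
\begin{enumerate}
\item For $\sigma\ge0$ on $\h_n$, averaging over conjugations by the $4^{n-m}$
Pauli strings on the last $n-m$ sites gives
\begin{equation}\label{eq:twirl}
\sigma\le2^{n-m}\Tr_{>m}\sigma\ .
\end{equation}
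\item For $\tau,\tau'\ge0$, and for rectangular matrices $A,B$ of the same
shape, the inequalities of Powers--St\o rmer~\cite{PS} and
Araki--Yamagami~\cite{AY} are
\begin{align}
\|\tau^{1/2}-\tau'^{1/2}\|_2^2&\le\|\tau-\tau'\|_1\ ,\label{eq:PS}\\
\|(AA^\dag)^{1/2}-(BB^\dag)^{1/2}\|_2&\le\sqrt2\,\|A-B\|_2\ .\label{eq:AY}
\end{align}
\item The functions $\log x$, $-1/x$ and $x/(x+\theta)$, $\theta>0$, are
operator monotone on $(0,\infty)$. For $Y>0$ and an isometry $V$
(see~\cite{Bhatia}),
\begin{equation}\label{eq:jensen}
V^\dag(\log Y)V\le\log(V^\dag YV)\ ,\qquad
(V^\dag YV)^{-1}\le V^\dag Y^{-1}V\ .
\end{equation}
\end{enumerate}

\section{Universal Semi-density Matrices: Stability}

The $\mu_n$ need not be marginals of one another, so we first replace them by
$$
\nu_n=\sum_{1\le l<n}\frac{2^{l-n}\mu_l}{l(l+1)}
+\sum_{l\ge n}\frac{\Tr_{>n}\mu_l}{l(l+1)}\ .
$$
This sequence is semi-computable. For $1\le m\le n$ we therefore have
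\begin{equation}\label{eq:nu}
\Tr_{>m}\nu_n=\nu_m\ ,\qquad \frac{\mu_n}{2n^2}\le\nu_n\le C\mu_n\ ,\qquad
\mu_m\le Cn^22^{n-m}\mu_n\ .
\end{equation}

Our measurement will be a product of functions of such matrices. A product is
not monotone in its factors, so universality does not apply to it directly. The
next lemma shows that H\"older continuity can replace monotonicity. Its proof
uses the dyadic decomposition of the Rademacher--Menshov theorem~\cite{KS}.

\begin{lem}\label{lem:stab}
For integers $n,u\ge1$, let $\Phi_{n,u}$ map positive matrices on $\h_n$ to
matrices on $\h_n$. Suppose that it maps elementary matrices to elementary ones,
computably and uniformly in $n,u$, and that
$$
\Phi_{n,u}(0)=0\ ,\qquad
\|\Phi_{n,u}(\tau)-\Phi_{n,u}(\tau')\|_2^2\le\|\tau-\tau'\|_1\ .
$$
Then $\Phi_{n,u}(\nu_n)\,\Phi_{n,u}(\nu_n)^\dag\le Cn^2u^2\mu_n$, with $C$
independent of $n$ and $u$.
\end{lem}

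\begin{proof}
Write $\Phi=\Phi_{n,u}$ and $T=\Tr\nu_n\in(0,1]$. Let $0=\tau_0\le\tau_1\le\dots$
be the elementary approximations of $\nu_n$. Given a rational $t\ge0$, search for
the first $p$ with $\Tr\tau_p>t$, and let $\tau(t)$ be the convex combination of
$\tau_{p-1}$ and $\tau_p$ with trace $t$. The search ends exactly when $t<T$.
The matrices $\tau(t)$ are elementary, increase with $t$ and lie below $\nu_n$.

For each interval $I=[a,a+2^{-l}]\subset[0,T)$, with $1\le l\le n$ and $a$ a
multiple of $2^{-l}$, set
$$
G_I=\Phi(\tau(a+2^{-l}))-\Phi(\tau(a))\ ,\qquad
R_{n,u}=2^{-n}\one+\sum_IG_IG_I^\dag\ .
$$
Since $\|G_I\|_2^2\le2^{-l}$, we have $\Tr R_{n,u}\le n+1$. The terms of the sum
can be enumerated, so $\sum_uR_{n,u}/(2u^2(n+1))$ is semi-computable and
$R_{n,u}\le Cnu^2\mu_n$.

Let $t_*$ be the largest multiple of $2^{-n}$ strictly below $T$. Its binary
expansion divides $[0,t_*]$ into at most $n$ of the intervals $I$. Hence
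$\Phi(\nu_n)$ is the sum of at most $n$ distinct $G_I$ and of
$G_*=\Phi(\nu_n)-\Phi(\tau(t_*))$, where $\|G_*\|^2\le T-t_*\le2^{-n}$. The
Cauchy--Schwarz inequality gives
$\Phi(\nu_n)\Phi(\nu_n)^\dag\le(n+1)R_{n,u}$.
\end{proof}

For $\theta>0$ we define the soft thresholds
$$
f_{+,\theta}(x)=\sqrt{\frac{\theta}{x+\theta}}\ ,\qquad
f_{-,\theta}(x)=\sqrt{\frac{x}{x+\theta}}\ ,\qquad
f_{+,\theta}^2+f_{-,\theta}^2=1\ .
$$

\begin{lem}\label{lem:lip}
For $f=f_{\pm,\theta}$ and rectangular matrices $A,B$ of the same shape,
$$
\big\|\big(f(AA^\dag)-f(BB^\dag)\big)(AA^\dag+\theta)^{1/2}\big\|_2
\le3\,\|A-B\|_2\ .
$$
\end{lem}

\begin{proof}
Non-zero Euclidean vectors satisfy $|v|\,\big|v/|v|-w/|w|\big|\le2|v-w|$. Taking
$v=(\alpha,\sqrt\theta)$ and $w=(\beta,\sqrt\theta)$ with $\alpha,\beta\ge0$, we
get
$$
\sqrt{\alpha^2+\theta}\ |f(\alpha^2)-f(\beta^2)|\le2|\alpha-\beta|\ .
$$
Now take matrix elements with eigenvectors of $BB^\dag$ on the left and
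eigenvectors of $AA^\dag$ on the right. The norm in the statement is seen to be
at most $2\|(AA^\dag)^{1/2}-(BB^\dag)^{1/2}\|_2$, and \eqref{eq:AY} applies.
\end{proof}

\section{Complexity Trajectories: Existence}

The measurement keeps an integer estimate of the complexity. On reaching site
$j^2$ it asks whether the complexity is above or below the estimate, and moves
the estimate up or down by $2j$.

Precisely, let $r_0=0$ and $X_0=1$. For signs $s_1,s_2,\dots\in\{+1,-1\}$,
define recursively
\begin{equation}\label{eq:rec}
\begin{gathered}
\theta_j=2^{-r_{j-1}}\ ,\qquad \sigma_j=X_{j-1}\,\nu_{j^2}X_{j-1}^\dag\ ,\qquad
F_j=f_{s_j,\theta_j}(\sigma_j)\ ,\\
X_j=F_jX_{j-1}\ ,\qquad r_j=r_{j-1}+2j\,s_j\ .
\end{gathered}
\end{equation}
Given $s_1,\dots,s_{j-1}$, the two possible $F_j$ are the Kraus operators of a
measurement on $\h_{j^2}$ with outcome $s_j$. Every state $\omega$ of the chain
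thus defines a probability measure on infinite sign sequences, through
$\pp_\omega(s_1,\dots,s_j)=\omega(X_j^\dag X_j)$.

\begin{defn}\label{def:traj}
The \emph{complexity trajectory} is the random sequence
$k_n=r_{\lfloor\sqrt n\rfloor}$, $n\ge1$.
\end{defn}

This measurement is causal. Notice that the threshold at step $j$ is applied to
$\nu_{j^2}$ as updated by the earlier outcomes. This will allow us to apply
Lemma~\ref{lem:stab} once to the whole product $X_j$, instead of losing a power
of $n$ at each step.

In the next two lemmas $j=\lfloor\sqrt n\rfloor$, so that $0\le n-j^2\le2j$, and
the signs are arbitrary.

\begin{lem}\label{lem:low}
$2^{r_j}X_j^\dag X_j\le2^{Cj}\mu_n^{-1}$.
\end{lem}

\begin{proof}
We prove by induction that
$\|X_i\nu_{i^2}X_i^\dag\|\le2^{2i-r_i}$, starting from the number
$\nu_0=\Tr\nu_1\le1$. For $i\ge1$ this matrix equals $F_i\sigma_iF_i$. If
$s_i=+1$, its norm is at most $\theta_i=2^{2i-r_i}$. If $s_i=-1$, then
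\eqref{eq:twirl} and the induction hypothesis bound its norm by
$$
\|\sigma_i\|\le2^{2i-1}\,2^{2i-2-r_{i-1}}\le2^{2i-r_i}\ .
$$
Using \eqref{eq:twirl} once more, $\|X_j\nu_nX_j^\dag\|\le2^{4j-r_j}$. This is
equivalent to $2^{r_j}X_j^\dag X_j\le2^{4j}\nu_n^{-1}$, and
$\nu_n^{-1}\le2n^2\mu_n^{-1}$ by \eqref{eq:nu}.
\end{proof}

\begin{lem}\label{lem:up}
$2^{-r_j}X_j^\dag X_j\le2^{Cj}\mu_n$.
\end{lem}

\begin{proof}
Suppose first that $s_j=-1$. Keeping the signs fixed, run the first $j$ steps of
\eqref{eq:rec} with an arbitrary positive matrix $\tau$ on $\h_{j^2}$ in place of
$\nu_{j^2}$, that is, with
$$
\sigma_i=\Tr_{>i^2}\big(X_{i-1}\tau X_{i-1}^\dag\big)\ .
$$
Primes refer to a second matrix $\tau'$. The numbers $\theta_i$ depend only on
the signs. Let
$$
d_i=\|X_i\tau^{1/2}-X_i'\tau'^{1/2}\|_2\ .
$$
Rearrange the entries of $X_{i-1}\tau^{1/2}$ into a matrix $A$ whose rows are
indexed by the basis of $\h_{i^2}$. Then $AA^\dag=\sigma_i$, and the
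rearrangement preserves Hilbert--Schmidt distances. By Lemma~\ref{lem:lip}, for
every matrix $Y$ on $\h_{j^2}$,
\begin{equation}\label{eq:key}
\Tr_{>i^2}(YY^\dag)\le\sigma_i+\theta_i\quad\Longrightarrow\quad
\|(F_i-F_i')Y\|_2\le3d_{i-1}\ .
\end{equation}
The choice $Y=X_{i-1}\tau^{1/2}$ and the bound $\|F_i'\|\le1$ give
$d_i\le4d_{i-1}$, hence $d_i\le4^id_0$.

Next let $Y_j=\sqrt{\theta_j}\,\one$ and $Y_{i-1}=F_iY_i$. We claim that $Y_i$
satisfies the hypothesis of \eqref{eq:key}. This is clear for $i=j$. Since
$s_j=-1$, we have $Y_{j-1}Y_{j-1}^\dag=\theta_jF_j^2\le\sigma_j$. Suppose,
inductively, that $i<j$ and $\Tr_{>(i+1)^2}(Y_iY_i^\dag)\le\sigma_{i+1}$. Then
$$
\Tr_{>i^2}(Y_iY_i^\dag)\le\Tr_{>i^2}\sigma_{i+1}=F_i\sigma_iF_i\le\sigma_i\ ,
$$
which is the claim for $i$. Conjugating by $F_i$ gives
$\Tr_{>i^2}(Y_{i-1}Y_{i-1}^\dag)\le\sigma_i$, which continues the induction.

As $X_j^\dag=F_1\cdots F_j$, telescoping and \eqref{eq:PS} now give
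$$
\sqrt{\theta_j}\,\|X_j^\dag-X_j'^\dag\|_2
\le\sum_{i=1}^j\|F_1'\cdots F_{i-1}'(F_i-F_i')Y_i\|_2
\le3\sum_{i=1}^jd_{i-1}\le4^j\|\tau-\tau'\|_1^{1/2}\ .
$$
Moreover $X_j=0$ when $\tau=0$, because $f_{-,\theta}(0)=0$. Inverses and
positive square roots of elementary matrices are elementary and computable. Thus
Lemma~\ref{lem:stab} applies to
$\Phi_{j^2,u}(\tau)=4^{-j}\sqrt{\theta_j}\,X_j^\dag$, where $u\le2^j$ encodes
the signs and all remaining maps $\Phi_{n,u}$ are zero. We obtain
\begin{equation}\label{eq:minus}
\theta_jX_j^\dag X_j\le2^{Cj}\mu_{j^2}\qquad\hbox{whenever }s_j=-1\ .
\end{equation}

For arbitrary signs, let $i\le j$ be the last index with $s_i=-1$. Then
$X_j^\dag X_j\le X_i^\dag X_i$ and $r_j\ge r_{i-1}-2i+j^2-i^2$. By
\eqref{eq:minus} and \eqref{eq:nu},
$$
2^{-r_j}X_j^\dag X_j\le2^{Cj}\,2^{i^2-j^2}\mu_{i^2}
\le2^{Cj}\,Cn^2\,2^{n-j^2}\mu_n\ ,
$$
which has the required form. If there is no such index, then $r_j\ge j^2\ge
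n-2j$, and it suffices to use $X_j^\dag X_j\le\one\le C2^n\mu_n$.
\end{proof}

\begin{thm}\label{thm:exist}
There is a constant $C$ such that the causal measurement of
Definition~\ref{def:traj} has the following properties for all $n\ge1$, with
$D_n=C\sqrt n$.
\begin{enumerate}
\item The POVM $E_n$ of the outcome $k_n$ satisfies
$$
\sum_k2^{-k}E_n(k)\le2^{D_n}\mu_n\ ,\qquad
\sum_k2^{k}E_n(k)\le2^{D_n}\mu_n^{-1}\ .
$$
\item For every $t\ge0$, the outcome $k_n$ reads $\kappa_n$ with resolution
$D_n+2t$ and error $3\cdot2^{-t}$.
\item Both G\'acs complexities of every density matrix $\rho$ on $\h_n$ are
recovered:
$$
\big|\ee_\rho(k_n)-\oh(\rho)\big|\le D_n\ ,\qquad
\big|-\log\ee_\rho(2^{-k_n})-\lh(\rho)\big|\le D_n\ .
$$
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Proof of 1.} Sum Lemmas~\ref{lem:up} and~\ref{lem:low} over the $2^j$
choices of signs.

\medskip\noindent
\textbf{Proof of 2.} Let $V$ be a Naimark isometry for $E_n$, let $\hat k$ be
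the dilated observable, and put $\Delta=D_n+2t$. Let $\hat P$ and $Q$ be the
spectral projectors for $\hat k\le x$ and $\kappa_n>x+\Delta$. By 1,
$V^\dag\hat PV\le2^{x+D_n}\mu_n$, so $\|\hat PVQ\|\le2^{-t}$. Therefore
$$
\pp_\rho(k_n\le x)^{1/2}=\|\hat PV\rho^{1/2}\|_2
\le\pp_\rho(\kappa_n\le x+\Delta)^{1/2}+2^{-t}\ .
$$
Squaring gives the upper bound in \eqref{eq:read}. The lower bound follows in
the same way from the second inequality in 1, using the projectors for
$\hat k>x$ and $\kappa_n\le x-\Delta$.

\medskip\noindent
\textbf{Proof of 3.} By \eqref{eq:jensen}, 1 and operator monotonicity,
$$
\pm V^\dag\hat kV\le\log\big(V^\dag2^{\pm\hat k}V\big)\le D_n\pm\kappa_n\ ,
$$
$$
2^{-D_n}\mu_n\le\big(V^\dag2^{\hat k}V\big)^{-1}\le V^\dag2^{-\hat k}V
\le2^{D_n}\mu_n\ .
$$
Take expectations in $\rho$.
\end{proof}

\begin{rem}
Let $\rho^{(n)}$ be the local density matrices of a state $\omega$. By 3, a
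Brudno relation $\oh(\rho^{(n)})/n\to s(\omega)$, such as that of~\cite{FSA},
says that the entropy rate $s(\omega)$ is the mean slope of the process $k_n$.
On a basis vector $\ket x$, the value of $\oh$ is the prefix complexity of $x$
given $n$, up to a constant~\cite[Theorem 4]{Gacs}. No computable function
approximates it within $O(\sqrt n)$, so no computable measurement satisfies 3.
\end{rem}

\section{Complexity Trajectories: Optimality}

The obstruction comes from entanglement. A block of about $\sqrt n$ spins can
encode a qubit whose value shows up as a temporary rise of the complexity in the
middle of the block. A trajectory with finer resolution would measure about
$\sqrt n$ such qubits, while the complexity of the whole segment depends on
their phases. We begin with an elementary form of complementarity. For
$v\in\ff^N$, let $\mathsf X^v$ and $\mathsf Z^v$ be the usual Pauli strings.

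\begin{lem}\label{lem:comp}
Suppose that a measurement on $(\com^2)^{\otimes N}$ outputs, among other
things, bits $b_1,\dots,b_N$. Assume that $\pp(b_i\ne z)\le\epsilon$ in every
state whose $i$-th qubit is $\ket z$, for all $i$ and $z=0,1$. Then, for every
event $T$, unit vector $\psi$ and $v\in\ff^N$,
$$
\big|\pp_\psi(T)^{1/2}-\pp_{\mathsf Z^v\psi}(T)^{1/2}\big|\le2N\sqrt\epsilon\ .
$$
\end{lem}

\begin{proof}
Dilate the POVM of the bits and of the indicator of $T$ by an isometry $V$. Fix
$i$. Let $\hat P_z$ be the projector for $b_i=z$, let $P_z$ project the $i$-th
qubit onto $\ket z$, and set $\hat{\mathsf Z}_i=\hat P_0-\hat P_1$. Then
$$
\hat{\mathsf Z}_iV-V\mathsf Z_i=2\big(\hat P_0VP_1-\hat P_1VP_0\big)\ .
$$
The two terms have orthogonal supports and orthogonal ranges, so the norm is at
most $2\sqrt\epsilon$. Hence
$\|\hat{\mathsf Z}^vV-V\mathsf Z^v\|\le2N\sqrt\epsilon$. The unitary
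$\hat{\mathsf Z}^v$ commutes with the projector for $T$, and the claim follows.
\end{proof}

\begin{thm}\label{thm:opt}
There is $c>0$ such that the following holds for all sufficiently large $n$.
Suppose that a measurement on $\h_n$ has outcomes $k_1,\dots,k_n$, and that each
$k_m$ reads $\kappa_m$ with resolution $\Delta$ and error $\epsilon$. Then
$\Delta\ge c\sqrt n$ in each of the following cases:
\begin{enumerate}
\item the measurement is causal and $\epsilon\le1/50$;
\item the measurement is arbitrary and $\epsilon\le1/n$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $N=\lfloor\sqrt n/3\rfloor$ and $g=3N$. We assume $\Delta\le N/200$ and
derive a contradiction. Encode a qubit in $2g$ spins by the isometry
$$
W\ket0=\ket{0^g}\ket{0^g}\ ,\qquad
W\ket1=\frac1{\sqrt{2^g-1}}\sum_{x\in\ff^g,\,x\ne0}\ket x\ket x\ .
$$
Place $N$ encoded qubits on the first $6N^2\le2n/3$ sites. Unless stated
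otherwise, the other spins are in the state $\ket0$. Let $m_i=(2i-1)g$ be the
middle of the $i$-th block. Put $b_i=0$ if $k_{m_i}\le2N$, and $b_i=1$
otherwise.

If the $i$-th qubit is $\ket0$, the state of the first $m_i$ spins is supported
on the range of $W^{\otimes(i-1)}\otimes\ket{0^g}$. This space has dimension at
most $2^N$ and is computable from $m_i$ and $N$. If the qubit is $\ket1$, the
state of those spins has norm at most $2^{1-3N}$. By Lemma~\ref{lem:cal} and
\eqref{eq:read}, whenever the $i$-th qubit is $\ket z$,
\begin{equation}\label{eq:bits}
\pp(b_i\ne z)\le\epsilon'\ ,\qquad \epsilon':=\epsilon+C2^{-N/200}\ .
\end{equation}

\medskip\noindent
\textbf{Proof of 1.} Let $\ell=\lfloor N/50\rfloor$. The binary entropy of $2/5$
is less than $49/50$. By the Gilbert--Varshamov bound~\cite{MS}, for large $N$
there is a linear map $\gamma:\ff^\ell\to\ff^N$ such that $\gamma(a)$ has weight
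greater than $2N/5$ for all $a\ne0$. Take the first one in lexicographic order,
so that $\gamma$ is computable from $n$. The operators
$$
\Pi_y=2^{-\ell}\sum_{a\in\ff^\ell}(-1)^{a\cdot y}\,\mathsf X^{\gamma(a)}\ ,
\qquad y\in\ff^\ell\ ,
$$
are projectors of rank $2^{N-\ell}$ on the encoded qubits, with sum $\one$. Use
the next $\ell$ spins to hold the label $y$, and consider
$$
\rho_1=2^{-N}\sum_y\Pi_y\otimes\ket y\langle y|\ ,\qquad
\rho_2=2^{-N-\ell}\sum_y\one\otimes\ket y\langle y|\ .
$$
These are computable normalized projectors of ranks $2^N$ and $2^{N+\ell}$. For
the event $T=\{k_n\le N+\ell/2\}$, Lemma~\ref{lem:cal} and \eqref{eq:read} give
\begin{equation}\label{eq:sep}
\pp_{\rho_1}(T)\ge1-\epsilon'\ ,\qquad \pp_{\rho_2}(T)\le\epsilon'\ .
\end{equation}

Fix the label $y$ and compress the measurement to the encoded qubits. Let $E_b$
be the operator for the outcome $b=(b_1,\dots,b_N)$, and let $T_{b,y}\le E_b$ be
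the operator for that outcome together with $T$. By causality, $E_b$ does not
depend on $y$. We have
\begin{equation}\label{eq:two}
\pp_{\rho_1}(T)=2^{-N}\sum_{b,y}\|T_{b,y}^{1/2}\,\Pi_y\|_2^2\ ,\qquad
\pp_{\rho_2}(T)=2^{-N-\ell}\sum_{b,y}\|T_{b,y}^{1/2}\|_2^2\ .
\end{equation}
Let $B_b$ project onto the basis vectors $\ket z$, $z\in\ff^N$, within Hamming
distance $N/5$ of $b$, and let $B_b^\perp=\one-B_b$. By \eqref{eq:bits} and
Markov's inequality,
$$
\eta:=2^{-N}\sum_b\Tr(E_bB_b^\perp)\le5\epsilon'\ .
$$
Replace $T_{b,y}^{1/2}$ by $T_{b,y}^{1/2}B_b$ in \eqref{eq:two}. The square root
of the first expression changes by at most $\sqrt\eta$, by the triangle
inequality and
$$
2^{-N}\sum_{b,y}\|T_{b,y}^{1/2}B_b^\perp\Pi_y\|_2^2
\le2^{-N}\sum_{b,y}\Tr\big(\Pi_yB_b^\perp E_bB_b^\perp\big)=\eta\ .
$$
The same holds for the second expression, since $T_{b,y}\le E_b$.

The weight condition gives $B_b\mathsf X^{\gamma(a)}B_b=0$ for $a\ne0$. Hence
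$B_b\Pi_yB_b=2^{-\ell}B_b$, a condition of the kind familiar from quantum error
correction~\cite{KL}. The two modified expressions are therefore equal. Together
with \eqref{eq:sep}, this yields
$$
\sqrt{1-\epsilon'}-\sqrt{\epsilon'}\le2\sqrt{5\epsilon'}\ .
$$
For large $n$ we have $\epsilon'\le1/40$, and this inequality is false.

\medskip\noindent
\textbf{Proof of 2.} Let $\psi$ encode $N$ copies of $(\ket0+\ket1)/\sqrt2$, and
let $T=\{k_n\le N/2\}$. The uniform mixture of the vectors $\mathsf Z^v\psi$ has
norm $2^{-N}$. By Lemma~\ref{lem:cal} and \eqref{eq:read},
$\pp_\psi(T)\ge1-\epsilon'$, while $\pp_{\mathsf Z^v\psi}(T)\le\epsilon'$ for
some $v$. Lemma~\ref{lem:comp} and \eqref{eq:bits} then give
$$
1-o(1)\le2N\sqrt{\epsilon'}\le\frac23+o(1)\ ,
$$
which is false for large $n$.
\end{proof}

Theorem~\ref{thm:exist}, with $t=\sqrt n$, reads $\kappa_1,\dots,\kappa_n$ with
resolution $O(\sqrt n)$ and error $3\cdot2^{-\sqrt n}$. The optimal resolution
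is therefore of order exactly $\sqrt n$ in both cases. In particular, no choice
of the universal sequence makes the $\kappa_n$ commute.

If both hypotheses are dropped, one can do better by measuring the chain
backwards. We use Gaussian pointers; for related uses of added noise to limit
disturbance, see~\cite{HM,AR}.

\begin{prop}\label{prop:off}
For fixed $0<\epsilon<1$ and large $n$, there is a measurement on $\h_n$ whose
outcomes read $\kappa_1,\dots,\kappa_n$ with error $\epsilon$ and resolution
$O_\epsilon(n^{1/3}\log^{2/3}n)$.
\end{prop}

\begin{proof}
Let $\lambda_m=-\log\nu_m$ and $h(x)=1/(1+2^x)$. For an integer $r$ with
$|r|\le3n$, put $f=f_{-,2^{-r}}$ and $Q=f(\nu_m)^2=h(\lambda_m-r)$. Let
$m<l\le n$.

We first show that $Q$ varies slowly under the unitary group generated by
$\lambda_l$. For $\tau\ge0$ on $\h_l$, write $F=f(\Tr_{>m}\tau)$. From
$F^2-F'^2=(F-F')F+F'(F-F')$ and Lemma~\ref{lem:lip}, used as in \eqref{eq:key},
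$$
\|F^2\tau^{1/2}-F'^2\tau'^{1/2}\|_2\le7\,\|\tau^{1/2}-\tau'^{1/2}\|_2\ .
$$
Apply Lemma~\ref{lem:stab} to $\tau\mapsto F^2\tau^{1/2}/7$, with $u=O(n^2)$
encoding $(m,r)$. With \eqref{eq:nu}, it gives $Q\nu_lQ\le n^C\nu_l$. The entire
function $Q(z)=\nu_l^{iz}Q\nu_l^{-iz}$ thus has norm at most $n^C$ for
${\rm Im}\,z=\pm1/2$, and at most $1$ for real $z$. By the three lines theorem
it is bounded by a constant for $|{\rm Im}\,z|\le1/\log n$. Cauchy's estimate
gives $\|Q''(z)\|\le C\log^2n$ for real $z$.

For an integer $w\ge1$, consider the Kraus operators
$$
(2\pi w^2)^{-1/4}\exp\big(-(y-\lambda_l)^2/4w^2\big)\ ,\qquad y\in\mathbb R\ .
$$
The outcome $y$ is distributed as $\lambda_l$ plus an independent centered
Gaussian of variance $w^2$. When the outcome is ignored, the measurement maps
$Q$ to the average of $Q(z)$ over a real centered Gaussian $z$ of variance
$O(w^{-2})$. By Taylor's formula it moves $Q$ by at most $Cw^{-2}\log^2n$ in
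norm.

Perform these measurements at the lengths $1,1+w,1+2w,\dots$ not exceeding $n$,
starting with the largest. Let $\rho$ be the initial state and $\rho'$ the
average state just before the measurement at length $m$. The Heisenberg maps are
contractions, so their errors add:
$$
|\Tr(\rho'Q)-\Tr(\rho\,Q)|\le Cnw^{-3}\log^2n\le\epsilon/4\ ,
$$
for a suitable $w$ of order $(n\log^2n/\epsilon)^{1/3}$.

For $m\le m'<m+w$, $m'\le n$, let $k_{m'}$ be the outcome at length $m$,
truncated to $[0,2n]$. This interval contains the spectrum of $\kappa_{m'}$, so
\eqref{eq:read} needs checking only for $0\le x<2n$. By \eqref{eq:twirl} and
\eqref{eq:nu}, $2^{-a}\mu_{m'}\le\nu_m\le2^a\mu_{m'}$ with $a=w+C\log n$.
Operator monotonicity gives
$$
h(\kappa_{m'}-r+a)\le Q\le h(\kappa_{m'}-r-a)\ .
$$
Set $t=2w/\sqrt\epsilon$. The Gaussian noise exceeds $t$ in modulus with
probability at most $\epsilon/4$. Also $h\ge1-2^{-t}$ on $(-\infty,-t]$ and
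$h\le2^{-t}$ on $[t,\infty)$. Choosing $r=\lceil x+2t\rceil$, we get
$$
\pp_\rho(k_{m'}\le x)\le\Tr(\rho'Q)+2^{-t}+\frac\epsilon4
\le\pp_\rho(\kappa_{m'}\le r+a+t)+2^{1-t}+\frac\epsilon2\ .
$$
For large $n$ this is the upper bound in \eqref{eq:read}, with $\Delta=3t+a+1$.
The choice $r=\lfloor x-2t\rfloor$ gives the lower bound in the same way.
\end{proof}

\section{Uncertainty Relation: Overlapping Blocks}

We now compare a block with one of its translates. Let $\kappa_{[1,2n]}$ and
$\kappa_{[n+1,3n]}$ be the operator $\kappa_{2n}$ acting on the indicated sites.
We shall find a qubit on which one complexity detects the value and the other
the phase.

The first step stores an inner product in the rank of a matrix. Encodings of
predicates by ranks are standard in cryptography~\cite{IK}, and the state built
from ours is in the spirit of the garden-hose model~\cite{BFSS}. A direct sum of
$g$ copies of the usual encoding would have size about $mg$. The standard
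representation of a Clifford algebra saves a factor $\log g$.

\begin{lem}\label{lem:rank}
Let $r,t\ge1$ be integers, $g=2^t$, $m=rt$ and $d=(r+1)g$. There are
$d\times d$ matrices $L_1(a)$, $L_2(b)$ over $\ff$, computable from $r$, $t$ and
$a,b\in\ff^m$, such that
$$
\rank\big(L_1(a)+L_2(b)\big)=rg+g\,(a\cdot b)\ ,
$$
where the inner product modulo $2$ is read as the integer $0$ or $1$.
\end{lem}

\begin{proof}
On the $g$-dimensional space $\ff[e_1,\dots,e_t]/(e_1^2,\dots,e_t^2)$, consider
the multiplications $e_i$ and the derivatives $\partial_i$. Each of the two
families is commuting and consists of operators with square zero, and
$\partial_ie_l+e_l\partial_i=\delta_{il}$. For $\alpha,\beta\in\ff^t$, the
operator $\Gamma(\alpha,\beta)=\sum_i(\alpha_ie_i+\beta_i\partial_i)$ therefore
has square $(\alpha\cdot\beta)\one_g$.

Split $a$ and $b$ into $r$ pieces of length $t$, let $\Gamma_1,\dots,\Gamma_r$
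be the corresponding operators, and form
$$
\begin{pmatrix}
\one_g&&&\Gamma_1\\
&\ddots&&\vdots\\
&&\one_g&\Gamma_r\\
\Gamma_1&\cdots&\Gamma_r&0
\end{pmatrix}\ .
$$
This matrix is affine in $(a,b)$, so it has the form $L_1(a)+L_2(b)$. The Schur
complement of its identity block is $\sum_l\Gamma_l^2=(a\cdot b)\one_g$.
\end{proof}

\begin{thm}\label{thm:overlap}
There is $c>0$ such that the following holds for all sufficiently large $n$. If
two outcomes $k,k'$ of any measurement on $\h_{3n}$ read $\kappa_{[1,2n]}$ and
$\kappa_{[n+1,3n]}$ with resolutions $\Delta,\Delta'$ and error $1/50$, then
$$
(\Delta+\log n)(\Delta'+\log n)\ \ge\ c\,n\log n\ .
$$
\end{thm}

\begin{proof}
We first show that, in the notation of Lemma~\ref{lem:rank}, no $r,t$ satisfy
\begin{equation}\label{eq:par}
5rg\le n\ ,\qquad g\ge\Delta+5\log n\ ,\qquad m/2\ge\Delta'+5\log n\ .
\end{equation}
Suppose that they do. For a $d\times d$ binary matrix $L$, define a unitary on
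$2d$ qubits by
$$
U(L)=\mathsf H\ {\rm diag}\big((-1)^{v\cdot Lw}\big)_{v,w\in\ff^d}\ \mathsf H\ ,
$$
where $\mathsf H$ is the Hadamard transform. Then $U(L+L')=U(L)U(L')$. Writing
$p+q=(\xi,\zeta)$ and summing over $v$, one finds
$$
U(L)_{pq}=2^{-d}\sum_{w:\,Lw=\xi}(-1)^{w\cdot\zeta}\ .
$$
Every non-zero entry thus has modulus $2^{-\rank L}$. Set
$$
M_{(a,p),(b,q)}=2^{-m-d}\,U\big(L_1(a)+L_2(b)\big)_{pq}\ ,\qquad
\psi=\sum_{x,y}M_{xy}\,\ket x\ket y\ket y\ket x\ .
$$
This is a unit vector. The labels $x=(a,p)$ and $y=(b,q)$ have
$m+2d\le5rg\le n$ bits, and we pad them with zeros to length $n$. The first
three registers are the sites $1,\dots,3n$; the fourth is a reference system
which is not measured.

Write $\psi=\psi_0+\psi_1$ according to the value of $a\cdot b$. The two parts
are orthogonal, and their squared norms lie in $[1/4,3/4]$. We regard them,
normalized, as the basis of a qubit, so that $\mathsf Z\psi=\psi_0-\psi_1$.

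On the first two registers, the state of $\psi_z/\|\psi_z\|$ is diagonal with
equal non-zero entries. It is a normalized projector of rank
$$
\|\psi_z\|^2\,2^{R+2gz}\ ,\qquad R=2m+2d+2rg\ .
$$

On the second and third registers, the non-zero eigenvalues of the state of
$\psi$ are those of $M^\dag M$. With $J$ the $2^m\times2^m$ matrix of ones,
$$
M=2^{-m-d}\Big(\bigoplus_aU(L_1(a))\Big)\,(J\otimes\one)\,
\Big(\bigoplus_bU(L_2(b))\Big)\ .
$$
This state is therefore a normalized projector of rank $2^{2d}$. For
$\mathsf Z\psi$, the matrix $J$ is replaced by $((-1)^{a\cdot b})_{a,b}$, a
multiple of a unitary. The state is then a normalized projector of rank
$2^{2d+m}$.

All four projectors are computable from $n$ and an integer $u\le n^2$ encoding
$(r,t)$. Apply Lemma~\ref{lem:cal}, \eqref{eq:read} and \eqref{eq:par}, and put
$\epsilon'=1/50+C/n$. Comparing $k$ with $R+g$ determines the value $z$ of the
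qubit with error at most $\epsilon'$. The event $T=\{k'\le2d+m/2\}$ has
probability at least $1-\epsilon'$ in $\psi$ and at most $\epsilon'$ in
$\mathsf Z\psi$. Lemma~\ref{lem:comp}, with $N=1$, gives
$\sqrt{1-\epsilon'}\le3\sqrt{\epsilon'}$. This is false for large $n$, so
\eqref{eq:par} is impossible.

Exchanging the first and third registers proves the same with $\Delta$ and
$\Delta'$ interchanged. We may thus assume $\Delta\ge\Delta'$. Put
$\delta=\Delta+\log n$, $\delta'=\Delta'+\log n$ and $c=1/1100$, and suppose
that $\delta\delta'<cn\log n$. Increasing $\Delta$ preserves \eqref{eq:read}, so
we may arrange that $\delta\delta'=cn\log n$. For large $n$ we then have
$\sqrt n\le\delta\le cn$.

Choose $t$ with $5\delta\le2^t<10\delta$, and let
$r=\lceil10\delta'/t\rceil$. The last two conditions in \eqref{eq:par} hold.
Since $\frac12\log n\le t\le\log n\le\delta'$, we have
$r\le22\delta'/\log n$. Hence $5rg\le1100\,\delta\delta'/\log n=n$, so the first
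condition holds as well, a contradiction.
\end{proof}

\section{Conclusions}

The G\'acs complexities of the initial segments of a spin chain can be recorded,
in every state, as one classical process with resolution $O(\sqrt n)$. This
order is optimal for causal measurements at error $1/50$, and for all
measurements at error $1/n$. The nesting of the segments matters, since at error
$1/50$ two half-overlapping blocks already need a common resolution of order at
least $\sqrt{n\log n}$.

Two orders of magnitude remain undetermined. For non-causal measurements of the
initial segments at constant error, we have only the upper bound of
Proposition~\ref{prop:off}. For overlapping blocks we have only the lower bound
of Theorem~\ref{thm:overlap}, and we do not know whether a common resolution
$o(n)$ can be attained.

\end{document}
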